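\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks

\newcommand{\me}{\mathrm{e}}
\newcommand{\LL}{\textnormal{LL}}
\newcommand{\LLL}{\textnormal{LLL}}
\newcommand{\dist}{\textnormal{dist}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\sS}{\sigma_*}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\hp}{\hat{\psi}}
\newcommand{\avg}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

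\title{The Optimal Law of Iterated Logarithm for Multi-Agent Reinforcement Learning and Its Price in Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multi-Agent Reinforcement Learning (MARL), agents exchange messages in order to learn faster than they could alone. Existing laws of iterated logarithm bound the error of particular algorithms along almost every run. In this work, we find the best such law that any algorithm can obey, as a function of its communication budget. Let $m$ agents explore copies of an unknown Markov decision process and talk over a strongly connected directed graph. For almost every environment, the smallest achievable constant in front of $\sqrt{2\ln\ln n/n}$ at agent $i$ is $\sS/\sqrt{S_i}$. Here $\sS$ is the value of an optimal exploration problem, and the speedup $S_i$ depends only on the communication. With no restriction, $S_i=m$. With $\kappa\ln n$ rounds scheduled in advance, $S_i=\sum_j \me^{-\dist(j,i)/\kappa}$. If the agents decide from their data when to speak, there is an all-or-nothing threshold: $(1+o(1))\ln n/\ln\ln\ln n$ rounds give $S_i=m$ on every such graph, while any smaller leading constant gives $S_i=1$. The lower bounds hold for all exploration rules, estimators and message sizes. As an application, we obtain the optimal almost sure rate for learning the optimal $Q$-function.
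\end{abstract}

\section{Introduction}
\label{s:Intro}
How quickly can a team of machines learn from experience, and how often must its members talk in order to learn that quickly? A learning system is usually run once, and its estimates may be used at any moment. It is therefore natural to ask these questions about the whole of a single run.

Thoppe and Kumar \cite{TK} took this view of Distributed Stochastic Approximation (DSA), that is, of recursions
\begin{equation}
\label{e:DSA}
x_{n+1}=Wx_n+\alpha_n[h(x_n)+M_{n+1}]
\end{equation}
with a gossip matrix $W$. They proved a Law of Iterated Logarithm (LIL): for suitable stepsizes of order $1/n$, the error is $\cO(\sqrt{\ln\ln n/n})$ on almost every convergent run, whatever the graph. This is an upper bound for one family of algorithms, in which the agents communicate at every step. It does not say what the best algorithm achieves, how much an agent gains from the others, or how much communication that gain requires. We answer these three questions exactly.

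We work in the usual model for studying speedup in Multi-Agent Reinforcement Learning (MARL). An environment has finite state and action sets $\cS$ and $\cU$, and an unknown parameter $\theta$ in an open set $\Theta\subset\Real^p$. Playing the state-action pair $z=(s,a)$ produces an observation $Y$ with density $p_\theta(\cdot|z)$. The observation contains the next state, whose law we denote by $P_\theta(\cdot|z)$, and may also contain a reward. The goal is to estimate a vector\footnote{Vectors are rows and $'$ is the transpose. The error is measured in an arbitrary fixed norm $\|\cdot\|$ on $\Real^d$. The Euclidean norm is $|\cdot|$. We write $\LL(n)=\ln\ln n$ and $\LLL(n)=\ln\ln\ln n$. The letters $c,C$ denote positive constants that may change from line to line.} $\psi(\theta)\in\Real^d$, such as a value function.

There are $m$ agents, placed at the nodes of a directed graph $\cG$. Each has its own copy of the environment, started from a fixed state. Step $n=1,2,\ldots$ has three parts.
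\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Every agent picks an action and gets an observation. Given the past and the actions, the $m$ observations are independent.
\item Every agent may send an arbitrary message to its out-neighbors.
\item The messages are delivered, and every agent $i$ outputs an estimate $x_n(i)$.
\end{enumerate}
An \emph{algorithm} is any measurable rule for these decisions. An agent may use its own observations, the messages it has received, the absence of messages, and a random seed that can be shared. A step in which some agent transmits is a \emph{round}, and $R(n)$ is the number of rounds up to step $n$. An algorithm is \emph{scheduled} if its rounds occur at deterministic times. In general the times depend on the data, and we then speak of \emph{event-triggered} communication. We measure the performance of agent $i$ by
\begin{equation}
\label{e:L}
L_i:=\limsup_{n\to\infty}\sqrt{\frac{n}{2\LL(n)}}\;\|x_n(i)-\psi(\theta)\|.
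\end{equation}

\textbf{Related Work}: The relevant results fall into three groups: i.) almost sure (a.s.) rates, ii.) statistical limits, and iii.) the cost of communication.

The first group concerns given algorithms. Pelletier \cite{Pel} proved an LIL for stochastic approximation, and \cite{TK} extended it to the distributed case. For $Q$-learning and other contractive schemes, a.s. rates appear in \cite{Sze,Qian,LXZ}. None of these works gives a lower bound that is valid for all algorithms.

In the second group, the closest works are those of Farrell \cite{Far}, Kirichenko and Gr\"unwald \cite{KG}, and Duchi and Haque \cite{DH}. They show that a factor $\sqrt{\ln\ln n}$ is unavoidable for a single learner with IID data who must be accurate at all times. The bounds in \cite{KG,DH} are tight up to a constant factor. The learner there neither chooses its data nor communicates. Exploration has separately been treated as a design problem over occupancy measures \cite{AGP,MJK,HHZ}, and exact constants with optimal sample allocations are known for KL-regularized RL \cite{Liu}. These results concern expected errors, error probabilities or sample sizes, and not the behavior along a run.

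The third group includes speedup guarantees for federated and networked RL \cite{KSJM,WJC,MZMH} and a lower bound on the number of rounds for federated $Q$-learning \cite{SC}. These hold for a prescribed horizon or accuracy, up to constant or logarithmic factors. A distributed CLT is proved in \cite{MBF}, and graph distances are known to cause a delay in decentralized decision-making \cite{CSMS}. The idea of staying silent while local estimates remain close to a reference value is familiar from event-based control \cite{AB} and distributed monitoring \cite{SSK,CMY}. We know of no published work that determines the trade-off between communication and the a.s. rate of learning.

\textbf{Key Contributions}: We prove matching upper and lower bounds on $L_i$ in three settings.
\begin{enumerate}[leftmargin=*]
\item \textbf{Optimal LIL}: Over all ways of exploring, communicating and estimating, the best value of $L_i$ is $\sS/\sqrt m$, with $\sS$ as in \eqref{e:sigma}. A gossip recursion with stepsize $1/n$ attains it.

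\item \textbf{Scheduled Communication and the Graph}: With $\kappa\ln n$ scheduled rounds, the number $m$ is replaced by $\sum_j\me^{-\dist(j,i)/\kappa}$, where $\dist(j,i)$ is the length of a shortest directed path from $j$ to $i$. One schedule is optimal for all agents and all graphs.

\item \textbf{Event-Triggered Communication}: The full speedup is possible with $(1+o(1))\ln n/\LLL(n)$ rounds. With $(1-\epsilon)\ln n/\LLL(n)$ rounds, no agent does better than it could alone. The proof of this converse has to account for the information carried by silence.

\item \textbf{MARL Application}: We give an explicit formula for $\sS$ when the target is the optimal $Q$-function of a tabular Markov decision process.
\end{enumerate}

\textbf{Contents}: Section~\ref{s:Main} lists the assumptions and states the main result. Section~\ref{s:RL} applies it to learning the optimal $Q$-function. Section~\ref{s:Proofs} derives the result from several lemmas, whose proofs are in the appendix. Section~\ref{s:Discussion} discusses limitations and open questions.

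\section{Assumptions and Main Result}
\label{s:Main}
We write $\Pr_\theta$ and $\E_\theta$ for probability and expectation under $\theta$. We use four assumptions.

\begin{enumerate}[leftmargin=*,label=$\cA_{\arabic*}$.,ref=$\cA_{\arabic*}$]
\item \label{a:conn} \textbf{Connectivity}: \emph{The graph $\cG$ is strongly connected. The state chain is irreducible when actions are drawn uniformly at random.}

\item \label{a:reg} \textbf{Regularity of the Model}: \emph{The densities are positive, and $\ell_\theta(z,y):=\ln p_\theta(y|z)$ is three times continuously differentiable in $\theta$. For each compact $K\subset\Theta$, its partial derivatives of orders one to three are bounded on $K$ by a function $F(z,y)$ with $\sup_{\theta\in K}\max_z\E_\theta[F(z,Y)^4|z]<\infty$. The Fisher information matrices $I_\theta(z):=\E_\theta[\nabla\ell_\theta'\,\nabla\ell_\theta|z]$ have a positive definite sum over $z$.}
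\end{enumerate}

These are conditions of the classical Cram\'er type. The reference measure may depend on $z$, so transitions known to be impossible are allowed. Differentiation under the integral gives
\begin{equation}
\label{e:Bartlett}
\E_\theta[\nabla\ell_\theta|z]=0\qquad\text{and}\qquad\E_\theta[\nabla^2\ell_\theta|z]=-I_\theta(z),
\end{equation}
and shows that $I_\theta$ and $P_\theta$ are locally Lipschitz in $\theta$.

\begin{enumerate}[leftmargin=*,label=$\cA_{\arabic*}$.,ref=$\cA_{\arabic*}$,start=3]
\item \label{a:target} \textbf{Smoothness of the Target}: \emph{The map $\psi:\Theta\to\Real^d$ is twice continuously differentiable.}

\item \label{a:pilot} \textbf{A Rough Estimate}: \emph{There are estimates $\tth^{(n)}\in\Theta$, computed from $n$ steps of one trajectory with uniformly random actions, such that $\Pr_\theta\{|\tth^{(n)}-\theta|>n^{-2/5}\}=\cO(n^{-1/5})$ for every $\theta$ and every initial state.}
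\end{enumerate}

The last assumption holds for any estimate with mean squared error $\cO(1/n)$. It is needed only for the upper bounds.

Let $J_\theta\in\Real^{p\times d}$ be the Jacobian, so that $\psi(\theta+h)=\psi(\theta)+hJ_\theta+\cO(|h|^2)$. For weights $\omega$ on the state-action pairs, put $I_\theta(\omega)=\sum_z\omega(z)I_\theta(z)$. Call a stationary policy $\mu$ \emph{positive} if $\mu(a|s)>0$ for all $s,a$. Its stationary state-action law $\omega_{\theta,\mu}$ is unique and positive. Define
\begin{equation}
\label{e:sigma}
v(\theta,\mu):=\max_{h\neq0}\frac{\|hJ_\theta\|^2}{h\,I_\theta(\omega_{\theta,\mu})\,h'}
\qquad\text{and}\qquad
\sS^2(\theta):=\inf_{\mu\text{ positive}}v(\theta,\mu).
\end{equation}
Thus $v$ is the Cram\'er--Rao variance in the worst direction when the data are collected by $\mu$. The function $v$ is continuous, so $\sS$ is upper semicontinuous. Also, $\sS(\theta)>0$ if and only if $J_\theta\ne0$.

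\begin{theorem}[\textbf{Main Result: Optimal Law of Iterated Logarithm}]
\label{thm:main}
Suppose \ref{a:conn}, \ldots, \ref{a:pilot} hold, and let $\kappa\in[0,\infty)$. Consider one of the following classes of algorithms, with the stated values of $S_i$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item All algorithms, with $S_i=m$.
\item Scheduled algorithms such that $\limsup R(n)/\ln n\le\kappa$, with
\[
S_i=S_i(\kappa):=\sum_{j=1}^m\me^{-\dist(j,i)/\kappa},\qquad S_i(0):=1.
\]
\item All algorithms such that $\limsup R(n)\LLL(n)/\ln n\le\kappa$ a.s.\ for every $\theta$, with
\[
S_i=\begin{cases}1,&\kappa<1,\\ m,&\kappa\ge1.\end{cases}
\]
\end{enumerate}
Then every algorithm in the class satisfies, for Lebesgue almost every $\theta\in\Theta$ and every agent $i$,
\begin{equation}
\label{e:lower}
L_i\ge\sS(\theta)/\sqrt{S_i}\qquad\Pr_\theta\text{-a.s.}
\end{equation}
Moreover, the class contains an algorithm that satisfies, for every $\theta\in\Theta$ and every agent $i$,
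\begin{equation}
\label{e:upper}
L_i\le\sS(\theta)/\sqrt{S_i}\qquad\Pr_\theta\text{-a.s.}
\end{equation}
\end{theorem}

\begin{remark}
The lower bound holds at almost every individual environment, and not only at a worst one. As in Le Cam's theorem on superefficiency \cite{LC}, the null set cannot be removed. An agent that outputs $\psi(\theta_0)$ whenever its estimate is within $n^{-1/4}$ of this value eventually has zero error at $\theta_0$, and loses nothing elsewhere.
\end{remark}

\begin{remark}
The rates in \cite{TK} do not depend on the graph. Part \textnormal{(b)} shows how the graph enters once rounds are scarce. The speedup is $1+(m-1)\me^{-1/\kappa}$ on the complete graph, $(1+\me^{-1/\kappa})^{\log_2m}$ on the hypercube, and at most $1+\kappa$ on a directed cycle of any length. For $m\ge2$, no schedule with $\cO(\ln n)$ rounds gives the full speedup.
\end{remark}

\begin{remark}
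The threshold in \textnormal{(c)} has a simple explanation. An estimate sent at time $t$ has typical error $t^{-1/2}$. It can therefore expose an error of size $\sqrt{\LL(n)/n}$ as long as $n/t$ is small compared with $\LL(n)$. So it must be refreshed once in every $\LLL(n)$ units of $\ln n$. The optimal algorithm pools estimates only when such a check fails. At a fixed large time this is unlikely, so the gain cannot be seen in a CLT.
\end{remark}

\section{Application to Reinforcement Learning}
\label{s:RL}
We now specialize Theorem~\ref{thm:main} to tabular control. We describe the setup, then the objective and algorithm, and then check the assumptions and compute $\sS$.

\textbf{Setup}: The observation at $z$ is the pair $y=(\tilde s,r)$ of next state and reward. It takes values in a known finite set $\cS_z\times\mathcal R_z$ with $|\mathcal R_z|\ge2$. The parameter consists of the unknown probabilities $\theta(y|z)>0$, so it ranges over a product of open simplices. The discount factor is $\gamma\in(0,1)$. We assume \ref{a:conn}.

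\textbf{Objective and Algorithm}: The agents want to learn $\psi(\theta)=Q^*$ in the supremum norm, where
\[
Q^*(z)=\E_\theta[r+\gamma V^*(\tilde s)\,|\,z],\qquad V^*(s)=\max_aQ^*(s,a).
\]
Let $\Theta$ be the set of parameters for which every state has a unique optimal action. For $\theta\in\Theta$, let $P^*$ be the transition matrix on state-action pairs under the optimal policy, and let $U=(\mathbb I-\gamma P^*)^{-1}$.

In the algorithm of Section~\ref{ss:upper}, each agent occasionally fits a rough model. From it, the agent computes estimates $\tilde Q$ and $\tilde U$, and an exploration policy with estimated stationary law $\tilde\omega$. It then follows this policy and averages the vectors
\[
\tilde Q(\cdot)+\frac{\tilde U(\cdot,z_t)}{\tilde\omega(z_t)}\Big[r_t+\gamma\max_a\tilde Q(s_{t+1},a)-\tilde Q(z_t)\Big].
\]
This is a temporal difference correction with a Newton-type matrix gain, as in Zap $Q$-learning \cite{DM}. The agents exchange $Q$-tables and never raw samples.

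\textbf{Analysis}: The set $\Theta$ is open because $Q^*$ is continuous. It also has full measure. Indeed, suppose $a\ne\bar a$ are both optimal at $s$. Then $Q^\pi(s,\bar a)=Q^\pi(s,a)$ for some deterministic policy $\pi$ with $\pi(s)=a$. The difference of the two sides is a rational function of $\theta$. It is not identically zero, since the mean reward at $(s,\bar a)$ affects only the left side. Hence ties lie in a finite union of null sets.

Assumption \ref{a:reg} holds because there are finitely many outcomes. Assumption \ref{a:target} holds because $Q^*$ is locally rational on $\Theta$. For \ref{a:pilot}, take the empirical frequencies and move them into $\Theta$ by at most $1/n$. The count of each $(z,y)$ is within $\cO(\sqrt n)$ of its stationary mean in $L^2$, so Chebyshev's inequality gives the required bound.

Now perturb $\theta$ in a direction $h$ with $\sum_yh(y|z)=0$ for every $z$. Differentiating the Bellman equation and computing the Fisher information give
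\[
(hJ_\theta)(z_0)=\sum_zU(z_0,z)\sum_yh(y|z)[r+\gamma V^*(\tilde s)],
\qquad
hI_\theta(\omega)h'=\sum_z\omega(z)\sum_y\frac{h(y|z)^2}{\theta(y|z)}.
\]
The Cauchy--Schwarz inequality and its equality case then yield
\begin{equation}
\label{e:sigmaQ}
\sS^2(\theta)=\inf_{\mu\text{ positive}}\;\max_{z_0}\;\sum_z\frac{U(z_0,z)^2\,\mathrm{Var}_\theta\big(r+\gamma V^*(\tilde s)\,\big|\,z\big)}{\omega_{\theta,\mu}(z)}.
\end{equation}
So Theorem~\ref{thm:main}, with this constant, gives the optimal a.s.\ rate of learning $Q^*$ for almost every environment.

The lower bound also applies to the policy evaluation problem of \cite{TK}, where the agents see common IID transitions from a shared environment. Regard the whole network as one agent with one state and one action, whose observation is the transition. Let $\theta$ consist of the nonzero transition probabilities of the pairs that the policy uses, and let $\psi(\theta)$ be the TD fixed point. By \eqref{e:lower}, no algorithm improves the order $\sqrt{\LL(n)/n}$ of distributed TD(0), for almost every $\theta$ with $J_\theta\ne0$.

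\section{Theoretical Analysis: Proof of the Main Result}
\label{s:Proofs}
We first state two lemmas and deduce the theorem from them. Their proofs occupy Sections~\ref{ss:lower} and~\ref{ss:upper}. Throughout, we fix one of the three classes and an agent $i$, and we write $S=S_i$.

\begin{lemma}[Local Lower Bound]
\label{lem:lower}
Let $\sS(\theta_0)>0$ and $\eta\in(0,1/2)$. There is a cube $K\subset\Theta$ centered at $\theta_0$ such that every algorithm in the class satisfies $L_i\ge(1-\eta)^2\sS(\theta_0)/\sqrt S$, $\Pr_\theta$-a.s., for almost every $\theta\in K$.
\end{lemma}

\begin{lemma}[Upper Bound]
\label{lem:upper}
The algorithm that Section~\ref{ss:upper} gives for the class belongs to that class and satisfies \eqref{e:upper}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithms of Section~\ref{ss:upper} depend on neither $\theta$ nor $i$, so Lemma~\ref{lem:upper} gives the second claim. For the first, fix $\eta$. By upper semicontinuity, we can shrink the cube in Lemma~\ref{lem:lower} so that $(1-\eta)\sS(\theta)\le\sS(\theta_0)$ on it. Countably many such cubes cover $\{\sS>0\}$. Hence $L_i\ge(1-\eta)^3\sS(\theta)/\sqrt S$ a.s.\ for almost every $\theta$. Let $\eta\to0$ along a sequence.
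\end{proof}

\subsection{Lower bound on $L_i$}
\label{ss:lower}
Fix $\theta_0$ and $\eta$, and put $\sigma=\sS(\theta_0)$. We will cut time into windows and show that, for many $k$, a large error occurs in window $k$ with conditional probability at least of order $1/k$.

We start with a bound at a single time. In an \emph{experiment of size $N$}, trajectory $j$ is run for $\nu_j$ steps from an arbitrary state, where the $\nu_j\ge0$ are deterministic and $\sum_j\nu_j\le N$. Every action is a function of the observations made at earlier steps of the experiment. For $h\in\Real^p$ and $\rho,\varepsilon>0$, let $B_h^\pm(\theta)$ be the Euclidean ball with center $\theta\pm\varepsilon h$ and radius $\rho\varepsilon$. The next lemma says that, however the agents explore, one of finitely many directions stays hard to resolve.

\begin{lemma}
\label{lem:hard}
There are a closed cube $K\subset\Theta$ centered at $\theta_0$, a finite set $H\subset\Real^p$, and $\rho>0$ with the following properties.
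\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For all small $\varepsilon$, all $\theta\in K$, $h\in H$ and $\theta^\pm\in B_h^\pm(\theta)$, we have $\|\psi(\theta^+)-\psi(\theta^-)\|>2(1-\eta)\varepsilon$.
\item In an experiment of size $N$, with $\Pr_\theta$-probability $1-o(1)$, there is $h\in H$ such that the likelihood ratio of every point of $B_h^+(\theta)\cup B_h^-(\theta)$ against $\theta$ is at least
\[
\Lambda:=\exp\big(-(1+\eta)N\varepsilon^2/(2\sigma^2)\big).
\]
\end{enumerate}
The $o(1)$ term tends to zero as $\varepsilon\to0$ and $N\varepsilon^2\to\infty$, uniformly in $\theta\in K$ and in the experiment.
\end{lemma}

Fix these $K$, $H$ and $\rho$. Let $Q\subset K$ be a cube of side $\delta$, and write $\avg{\cdot}_Q$ for the average over $\theta\in Q$. For a measurable $q:\Real^p\to[0,1]$ that vanishes off $Q$, let $q_\varepsilon(\theta)$ be the smallest of the averages of $q$ over the $2|H|$ balls $B_h^\pm(\theta)$. In case (c), $q$ will be the probability that the network stays silent. In the other cases it will be the indicator of $Q$.

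\begin{lemma}
\label{lem:twopoint}
Let $T$ be an estimate and $A$ an event in an experiment of size $N$, with $\Pr_\theta(A)\ge q(\theta)$ on $Q$. Then, with $o(1)$ as in Lemma~\ref{lem:hard},
\[
\Big\langle q(\theta)\,\Pr_\theta\big\{A,\ \|T-\psi(\theta)\|>(1-\eta)\varepsilon\big\}\Big\rangle_Q\ge\frac{\Lambda}{2|H|}\big[\avg{q\,q_\varepsilon}_Q-o(1)\big].
\]
\end{lemma}

If $q$ is the indicator of $Q$, then $\avg{q\,q_\varepsilon}_Q\ge1-C\varepsilon/\delta$. For general $q$ this average can vanish, for instance if the agents are silent only on a periodic set of parameters tuned to the scale $\varepsilon$. The next lemma shows that this cannot happen at many scales at once. Its proof uses pigeonholing over scales, a device from density Ramsey theory \cite{Bou}.

\begin{lemma}
\label{lem:scale}
For every integer $M\ge1$, there is $l\in\{1,\ldots,2M^2\}$ such that $\varepsilon=2^{-l}\delta$ satisfies
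\[
\avg{q\,q_\varepsilon}_Q\ge\avg{q}_Q^2-CM^{-1/2}.
\]
The constant $C$ depends only on $p$, $H$ and $\rho$.
\end{lemma}

We now set up the windows. Fix $\beta>1$, and let $c_3=1$ and $c_{k+1}=\lceil c_k(\ln k)^\beta\rceil$. Window $k$ is $(c_k,c_{k+1}]$, and only large $k$ matter. We have
\begin{equation}
\label{e:windows}
\ln c_k\sim\beta k\,\LL(k),\qquad\frac{\ln c_k}{\LLL(c_k)}\sim\beta k,\qquad\LL(n)\sim\ln k\ \text{ for $n$ in window $k$.}
\end{equation}
Draw $\theta$ uniformly from $K$, run the algorithm, and let $\Pr$ be the joint law. Let $\cF_n$ be generated by the seed and all observations up to step $n$. Let $Q_k$ be the dyadic subcube of $K$ that contains $\theta$ and whose side $\delta_k$ satisfies
\[
1/2<\delta_k\sqrt{c_k}\,\LL(k)\le1 .
\]
Then $\cH_k:=\sigma(\cF_{c_k},Q_k)$ is a filtration. It reveals the digits of $\theta$ gradually, in the spirit of \cite{DH}. Let $w_k$ be the oscillation over $Q_k$ of the log-likelihood of all the data up to step $c_k$. By Bayes' rule,
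\begin{equation}
\label{e:flat}
\text{the density of $\theta$ given $\cH_k$ is within a factor $\me^{w_k}$ of the uniform density on $Q_k$.}
\end{equation}
Finally, put $\lambda=(1-\eta)^2\sigma/\sqrt S$, and define
\begin{align*}
E_k(\vartheta)&:=\big\{\|x_n(i)-\psi(\vartheta)\|>\lambda\sqrt{2\ln k/n}\ \text{ for some $n$ in window $k$}\big\},\\
f_k&:=\big\langle\Pr_\vartheta(E_k(\vartheta)\,|\,\cF_{c_k})\big\rangle_{\vartheta\in Q_k}.
\end{align*}

\begin{lemma}
\label{lem:paths}
We have $L_i\ge\lambda$, $\Pr$-a.s., on the event that $\{k: w_k>1\text{ or }f_k\ge1/k\}$ has positive lower density.
\end{lemma}

One more ingredient is needed for scheduled algorithms. Let $r_1<r_2<\cdots$ be the rounds, with $r_l=0$ for $l\le0$ and $r_l=\infty$ if there is no $l$-th round. Put $d_j=\dist(j,i)$. Agent $j$'s observation at step $t\le n$ can influence $x_n(i)$ only if $[t,n]$ contains at least $d_j$ rounds. This means $t\le\nu_j(n)$, where
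\begin{equation}
\label{e:cone}
\nu_i(n):=n,\qquad\nu_j(n):=r_{R(n)-d_j+1}\quad(j\ne i),\qquad V(n):=\sum_j\nu_j(n).
\end{equation}
We call these $V(n)$ observations the \emph{cone} of $n$. By the triangle inequality for $\dist$, an observation that can influence an action taken in the cone also belongs to the cone.

\begin{lemma}
\label{lem:stale}
Let $\bar\kappa>0$, and let $1\le n_1\le n_2$ be integers. If $V(n)>(n+1)S_i(\bar\kappa)$ for all integers $n\in[n_1,n_2]$, then $R(n_2)-R(n_1)\ge\bar\kappa\ln(n_2/n_1)-m-1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
By Fubini's theorem, it is enough to show that the event in Lemma~\ref{lem:paths} has probability one. In each case we condition on $\cH_k$ and choose a time $n$ in window $k$, a size $N$ and a scale $\varepsilon$ such that
\begin{equation}
\label{e:choice}
N\le(1+\eta)Sn\qquad\text{and}\qquad N\varepsilon^2=2(1-\eta)\sigma^2\ln k.
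\end{equation}
Then $(1-\eta)\varepsilon\ge\lambda\sqrt{2\ln k/n}$, so an error larger than $(1-\eta)\varepsilon$ at time $n$ implies $E_k$. Also, $\Lambda=k^{-1+\eta^2}$.

\emph{Case (a).} Take $\beta=2$, $n=c_{k+1}$ and $N=mn$. Given $\cF_{c_k}$, the estimate $x_n(i)$ comes from an experiment of size $N$. Apply Lemma~\ref{lem:twopoint} with $A$ the sure event and $q$ the indicator of $Q_k$. Since $\varepsilon/\delta_k=\cO(\LL(k)/\sqrt{\ln k})\to0$, we get $f_k\ge ck^{-1+\eta^2}\ge1/k$ for all large $k$.

\emph{Case (b).} Choose $\bar\kappa>\kappa$ with $S_i(\bar\kappa)<(1+\eta)S$, and then $\beta>2$ with $\bar\kappa(\beta-2)>\kappa\beta$. Call window $k$ \emph{stale} if it contains a time $n\ge c_k(\ln k)^2$ with $V(n)\le(n+1)S_i(\bar\kappa)$. By Lemma~\ref{lem:stale}, any other window contains at least $(\bar\kappa(\beta-2)-o(1))\LL(k)$ rounds. By \eqref{e:windows}, $R(c_k)\le(\kappa\beta+o(1))k\,\LL(k)$. Since $\LL(\sqrt k)\sim\LL(k)$, the stale windows have lower density at least
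\[
1-\frac{\kappa\beta}{\bar\kappa(\beta-2)}>0.
\]
In a stale window, take such a time $n$ and put $N=(1+\eta)Sn$. Then $V(n)\le N$ for large $k$. Given $\cF_{c_k}$, the part of the cone of $n$ after step $c_k$ is an experiment of size $N$, and it determines $x_n(i)$. Again $\varepsilon/\delta_k=\cO(\LL(k)/\sqrt{\ln k})$. As in case (a), $f_k\ge1/k$ for all large stale $k$.

\emph{Case (c).} For $\kappa\ge1$ this follows from case (a). Let $\kappa<1$. Choose $\beta>1$ with $\kappa\beta<1$, and put $\zeta=(1-\kappa\beta)/2$. Let $Z_k\in\cH_{k+1}$ be the event that window $k$ contains no round. By \eqref{e:windows}, $R(c_k)\le(\kappa\beta+o(1))k$ a.s., so $Z_k$ occurs for a set of $k$ of lower density at least $2\zeta$. The strong law for bounded martingale differences shows that the Ces\`aro means of $\Pr(Z_k|\cH_k)$ have lower limit at least $2\zeta$. Hence the set $\{k:\Pr(Z_k|\cH_k)\ge\zeta\}$ a.s.\ has lower density at least $\zeta$. It remains to show that $f_k\ge1/k$ for every large $k$ in this set with $w_k\le1$.

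Fix such a $k$ and the history up to $c_k$. Put $q(\vartheta)=\Pr_\vartheta(Z_k|\cF_{c_k})$ on $Q_k$, and $q=0$ elsewhere. By \eqref{e:flat}, $\avg q_{Q_k}\ge\zeta/\me$. Apply Lemma~\ref{lem:scale} with the largest $M$ for which $2^{2M^2}\le\LL(k)$. It gives a scale $\varepsilon\in[\delta_k/\LL(k),\delta_k]$ with
\[
\avg{q\,q_\varepsilon}_{Q_k}\ge(\zeta/\me)^2-o(1).
\]
Define $N$ by the equality in \eqref{e:choice}, and let $n=\lfloor N\rfloor$. Then
\[
c\,(\ln k)\LL(k)^2\le n/c_k\le C(\ln k)\LL(k)^4 .
\]
Since $\beta>1$, the time $n$ lies in window $k$ for large $k$, and \eqref{e:choice} holds with $S=1$.

Define the \emph{solo run} of an agent by continuing its rule after step $c_k$ as if no message arrived. Given $\cF_{c_k}$, which contains the seed, the solo runs are independent under $\Pr_\vartheta$. The true run can be coupled to agree with them until the first transmission. So silence is a product event, as in the rectangle property of communication protocols \cite{KN}.

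Let $A$ be the event that the solo run of agent $i$ does not transmit in $(c_k,n]$, and let $T$ be its estimate at step $n$. Let $A^\circ$ be the event that none of the other solo runs transmits in window $k$. Both events have $\Pr_\vartheta$-probability at least $q(\vartheta)$, and $x_n(i)=T$ on $A\cap A^\circ$. By independence,
\[
\Pr_\vartheta(E_k(\vartheta)\,|\,\cF_{c_k})\ge q(\vartheta)\,\Pr_\vartheta\big\{A,\ \|T-\psi(\vartheta)\|>(1-\eta)\varepsilon\ \big|\ \cF_{c_k}\big\}.
\]
The solo run of agent $i$ up to step $n$ is an experiment of size $N$. Lemma~\ref{lem:twopoint} now gives $f_k\ge ck^{-1+\eta^2}\ge1/k$ for large $k$.
\end{proof}

\subsection{Upper bound on $L_i$}
\label{ss:upper}
In all three classes, the agents run the same local routine independently of each other. The algorithms differ only in how the results are combined.

The routine works in epochs. Epoch $l\ge1$ consists of the steps in $(2^l,2^{l+1}]$. Its first $\lceil2^{3l/4}\rceil$ steps form the \emph{pilot phase}. There the agent plays uniformly random actions, and from these steps it computes the estimate $\tth_l$ of \ref{a:pilot}. The remaining steps form the \emph{main phase}. There the agent follows a policy $\mu_l$ that minimizes $v(\tth_l,\mu)$ subject to $\mu(a|s)\ge1/(l|\cU|)$ for all $s,a$. Put $\omega_l=\omega_{\tth_l,\mu_l}$. At step $t$ of the epoch, the agent forms
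\begin{equation}
\label{e:xi}
\xi_t=\begin{cases}
\psi(\tth_{l-1}),&\text{in the pilot phase,}\\
\psi(\tth_l)+\nabla\ell_{\tth_l}(z_t,Y_t)\,I_{\tth_l}(\omega_l)^{-1}J_{\tth_l},&\text{in the main phase.}
\end{cases}
\end{equation}
If $\|\xi_t\|>t^{1/3}$, it replaces $\xi_t$ by $0$. We take $\xi_1=\xi_2=0$ and any $\tth_0\in\Theta$. The local estimate of agent $j$ is
\[
\hp_n(j):=\frac1n\sum_{t\le n}\xi_t(j).
\]
This is an online one-step estimator in the sense of \cite{vdL}, combined with plug-in optimal exploration.

An \emph{interleaving} is a deterministic infinite list of pairs $(j,t)$ in which, for each $j$, the values of $t$ appear in the order $1,2,\ldots$. An agent may appear finitely often, or not at all. Let $X_n$ be the sum of $\xi_t(j)-\psi(\theta)$ over the first $n$ pairs.

\begin{lemma}
\label{lem:tail}
Fix $\theta\in\Theta$ and $\eta>0$. For all large $n$, every interleaving, every $u\in\Real^d$ of dual norm at most one, and $0\le y\le(\ln n)^{1/4}$,
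\begin{equation}
\label{e:tail}
\Pr_\theta\Big\{\max_{t\le n}|X_tu'|>(y+1)\sqrt n\Big\}\le3\exp\Big(-\frac{y^2}{2(\sS^2(\theta)+\eta)}\Big).
\end{equation}
Consequently, for every interleaving,
\begin{equation}
\label{e:LIL}
\limsup_{n\to\infty}\frac{\|X_n\|}{\sqrt{2n\LL(n)}}\le\sS(\theta)\qquad\Pr_\theta\text{-a.s.}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
By \eqref{e:LIL}, the output $x_n(i)=\hp_n(i)$ has $L_i\le\sS$ and needs no communication. This settles (b) for $\kappa=0$ and (c) for $\kappa<1$. Next, let $\bar\psi_n=m^{-1}\sum_j\hp_n(j)$. The round-robin interleaving gives
\begin{equation}
\label{e:avgLIL}
\limsup_{n\to\infty}\sqrt{\frac n{2\LL(n)}}\,\|\bar\psi_n-\psi(\theta)\|\le\frac{\sS(\theta)}{\sqrt m}\qquad\text{a.s.}
\end{equation}

\emph{Case (a).} Let $W$ be an irreducible, aperiodic, doubly stochastic matrix compatible with $\cG$. For example, average the identity with the permutation matrices of directed cycles that cover all edges. Stack the agents' vectors as rows, and run
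\[
x_n=Wx_{n-1}+\tfrac1n[\xi_n-x_{n-1}],\qquad x_0=0.
\]
The mean of the rows of $x_n$ is $\bar\psi_n$. On matrices whose rows sum to zero, $W$ is a strict contraction in a suitable norm. Since $\xi_n/n=\cO(n^{-2/3})$, every row of $x_n$ is within $\cO(n^{-2/3})$ of $\bar\psi_n$. Now use \eqref{e:avgLIL}.

\emph{Case (b), $\kappa>0$.} Hold rounds at the distinct values of $\lceil\me^{l/\kappa}\rceil$, $l\ge1$. Then $R(n)\sim\kappa\ln n$ and $r_{l+1}/r_l\to\me^{1/\kappa}$. In each round, an agent forwards, for every $j$, the most recent pair $(t,\hp_t(j))$ that it knows. With the notation of \eqref{e:cone}, agent $i$ can then output
\[
x_n(i)=\frac1{V(n)}\sum_{j:\,\nu_j(n)>0}\nu_j(n)\,\hp_{\nu_j(n)}(j).
\]
The cones increase with $n$, so they are initial segments of one interleaving. For it, $x_n(i)-\psi(\theta)=X_{V(n)}/V(n)$. Since $n<r_{R(n)+1}$, we have $\liminf\nu_j(n)/n\ge\me^{-d_j/\kappa}$, and so $\liminf V(n)/n\ge S_i(\kappa)$. Also $n\le V(n)\le mn$. The claim follows from \eqref{e:LIL}.

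\emph{Case (c), $\kappa\ge1$.} Put $g_k=\LL(k)$. Choose $k_0$ so that $g_k\ge1$ and $\ln k/g_k^4\ge2$ for $k\ge k_0$. Define \emph{checkpoints} and tolerances by
\[
b_{k_0}=1,\qquad b_{k+1}=\lceil b_k\ln k/g_k^4\rceil,\qquad\tau_k=g_k/\sqrt{b_k}.
\]
Then $\ln b_k\sim kg_k$. Uniformly over $n\in[b_k,b_{k+1})$, this gives
\begin{equation}
\label{e:check}
\frac{\ln n}{\LLL(n)}\sim k\qquad\text{and}\qquad\tau_k\sqrt n\le\frac{C\sqrt{\ln k}}{g_k}=o\big(\sqrt{\LL(n)}\big).
\end{equation}
The \emph{test times} of period $k$ are the numbers $\lceil b_k\me^{l/g_k}\rceil$, $l\ge0$, that are less than $b_{k+1}$. There are $\cO(g_k^2)$ of them, and the ratio of consecutive test times tends to one. The algorithm has three rules.
\begin{enumerate}[leftmargin=*]
\item At step $b_k$, every agent $j$ sends $\hp_{b_k}(j)$ to its out-neighbors.
\item At a test time $t$ of period $k$, agent $j$ raises an \emph{alarm} if $\|\hp_t(j)-\hp_{b_k}(j_0)\|>\tau_k$ for $j_0=j$ or for some in-neighbor $j_0$. An agent that raises or hears of this alarm transmits at each later step up to $t+2m$. It sends the tag $t$, its own $\hp_t$, and all the other values $\hp_t(\cdot)$ that it knows.
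\item At step $n$, let $t$ be the last test time not exceeding $n-2m$. Agent $i$ outputs $\bar\psi_t$ if there was an alarm at $t$, and $\hp_t(i)$ otherwise. If there is no such $t$, it outputs $0$.
\end{enumerate}
An alarm reaches everyone within $m$ steps, and all estimates reach everyone within $m$ more. So the third rule can be carried out.

Suppose there is no alarm at $t$. For each edge $j_0\to j$, both $\hp_t(j)$ and $\hp_t(j_0)$ are within $\tau_k$ of $\hp_{b_k}(j_0)$. By connectivity, $\|\hp_t(i)-\bar\psi_t\|\le2m\tau_k$. Thus $\|x_n(i)-\bar\psi_t\|\le2m\tau_k$ with or without an alarm. Since $t\sim n$, \eqref{e:avgLIL} and \eqref{e:check} give $L_i\le\sS/\sqrt m$.

It remains to count the rounds. An alarm at $t$ requires $\|\hp_s(j)-\psi(\theta)\|>\tau_k/2\ge g_k/(2\sqrt s)$ for some agent $j$ and some $s\in\{b_k,t\}$. Apply \eqref{e:tail} to each agent's own run and to finitely many $u$. The alarm then has probability at most $C\me^{-cg_k^2}$. Hence the number $a_k$ of rounds caused by alarms of period $k$ satisfies
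\[
\E_\theta a_k\le Cg_k^2\me^{-cg_k^2}=\cO\big((\ln k)^{-2}\big).
\]
So $\sum_ka_k/k<\infty$ a.s., and Kronecker's lemma gives $\sum_{l\le k}a_l=o(k)$ a.s. Each period has just one other round. By \eqref{e:check}, $R(n)\le(1+o(1))\ln n/\LLL(n)$ a.s.
\end{proof}

\section{Discussion}
\label{s:Discussion}
We have found the best law of iterated logarithm that a network of learners can obey. Its constant splits into a factor that depends only on the estimation problem and a factor that depends only on the communication. For scheduled rounds, the second factor varies continuously with the budget and reflects the distances in the graph. For event-triggered rounds, it jumps from no speedup to full speedup at one threshold, which is the same for every strongly connected graph.

The result has limitations. It is asymptotic, and $\LLL(n)$ grows so slowly that part (c) identifies a limit of principle and not a practical saving. Our algorithms fit a model in each epoch; we do not know whether a model-free method can attain \eqref{e:sigmaQ}. We count rounds and not bits, and we assume that all agents face the same environment. It would be interesting to find the event-triggered threshold when the environments differ, since neighbors can then no longer check their estimates against each other. Time-varying graphs and infinite state spaces are further open cases.

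\begin{thebibliography}{99}
\small
\bibitem{AGP} A. Al Marjani, A. Garivier, and A. Proutiere. Navigating to the best policy in Markov decision processes. \emph{NeurIPS}, 2021.
\bibitem{AB} K. J. \AA str\"om and B. Bernhardsson. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. \emph{IEEE CDC}, 2002.
\bibitem{Bou} J. Bourgain. A Szemer\'edi type theorem for sets of positive density in $\Real^k$. \emph{Israel J. Math.}, 54, 1986.
\bibitem{CSMS} M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed. A fundamental limit in decentralized decision-making. arXiv:2609.07479, 2026.
\bibitem{CMY} G. Cormode, S. Muthukrishnan, and K. Yi. Algorithms for distributed functional monitoring. \emph{ACM Trans. Algorithms}, 7, 2011.
\bibitem{DM} A. M. Devraj and S. P. Meyn. Fastest convergence for Q-learning. arXiv:1707.03770, 2017.
\bibitem{DH} J. Duchi and S. Haque. An information-theoretic lower bound in time-uniform estimation. \emph{COLT}, 2024.
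\bibitem{Far} R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.}, 35, 1964.
\bibitem{Fre} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3, 1975.
\bibitem{HHZ} M. Hu, J.-Q. Hu, and E. Zhou. Optimal data acquisition for reinforcement learning: A large deviations perspective. arXiv:2605.28675, 2026.
\bibitem{KSJM} S. Khodadadian, P. Sharma, G. Joshi, and S. T. Maguluri. Federated reinforcement learning: Linear speedup under Markovian sampling. \emph{ICML}, 2022.
\bibitem{KG} A. Kirichenko and P. Gr\"unwald. Minimax rates without the fixed sample size assumption. arXiv:2006.11170, 2020.
\bibitem{KN} E. Kushilevitz and N. Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{LC} L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{Univ. California Publ. Statist.}, 1, 1953.
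\bibitem{Liu} A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.
\bibitem{LXZ} X. Liu, Z. Xie, and S. Zhang. Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift. arXiv:2605.07104, 2026.
\bibitem{MZMH} S. Maity, F. Zhu, A. Mitra, and R. W. Heath Jr. Variance-reduced Q-learning over static and time-varying networks. arXiv:2607.21876, 2026.
\bibitem{MBF} G. Morral, P. Bianchi, and G. Fort. Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks. arXiv:1410.6956, 2014.
\bibitem{MJK} M. Mutn\'y, T. Janik, and A. Krause. Active exploration via experiment design in Markov chains. \emph{AISTATS}, 2023.
\bibitem{Pel} M. Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms. \emph{Stochastic Process. Appl.}, 78, 1998.
\bibitem{Qian} X. Qian, Z. Xie, X. Liu, and S. Zhang. Almost sure convergence rates and concentration of stochastic approximation and reinforcement learning with Markovian noise. \emph{JMLR}, 27, 2026.
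\bibitem{SC} S. Salgia and Y. Chi. The sample-communication complexity trade-off in federated Q-learning. \emph{NeurIPS}, 2024.
\bibitem{SSK} I. Sharfman, A. Schuster, and D. Keren. A geometric approach to monitoring threshold functions over distributed data streams. \emph{ACM Trans. Database Syst.}, 32, 2007.
\bibitem{Sze} C. Szepesv\'ari. The asymptotic convergence-rate of Q-learning. \emph{NIPS}, 1997.
\bibitem{TK} G. Thoppe and B. Kumar. A law of iterated logarithm for multi-agent reinforcement learning. \emph{NeurIPS}, 2021. arXiv:2110.15092.
\bibitem{vdL} M. J. van der Laan and S. D. Lendle. Online targeted learning. U.C. Berkeley Division of Biostatistics working paper, 2014.
\bibitem{Wil} D. Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.
\bibitem{WJC} J. Woo, G. Joshi, and Y. Chi. The blessing of heterogeneity in federated Q-learning: Linear speedup and beyond. \emph{ICML}, 2023.
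\end{thebibliography}

\newpage
\section{Appendix - Proofs}

\subsection{Lower Bound Results: Proof of Lemma~\ref{lem:hard}}
Let $\Delta$ be the compact set of nonnegative weights on the state-action pairs with total mass at most one. Let $\Omega\subset\Delta$ be the compact subset on which the balance equations
\begin{equation}
\label{e:balance}
\sum_a\omega(s,a)=\sum_z\omega(z)P_{\theta_0}(s|z),\qquad s\in\cS,
\end{equation}
hold.

We first choose $H$. Take $\omega\in\Omega$ and a small $t>0$. Add to $(1-t)\omega$ the multiple of the uniform policy's stationary law that brings the total mass to one. The result $\bar\omega$ is positive and satisfies \eqref{e:balance}. It is therefore the stationary law of the positive policy $\mu(a|s)\propto\bar\omega(s,a)$. By \eqref{e:sigma}, there is $h$ with $\|hJ_{\theta_0}\|=1$ and
\[
(1-t)\,hI_{\theta_0}(\omega)h'\le hI_{\theta_0}(\bar\omega)h'\le\sigma^{-2}.
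\]
Hence the relatively open sets $\{\omega\in\Delta:hI_{\theta_0}(\omega)h'<(1+\eta/2)\sigma^{-2}\}$, indexed by the $h$ with $\|hJ_{\theta_0}\|=1$, cover $\Omega$. Let $H$ index a finite subcover. By compactness of $\Delta$, there is $\alpha>0$ such that this subcover contains every $\omega\in\Delta$ that satisfies \eqref{e:balance} up to an error $\alpha$.

Now run an experiment of size $N$ under $\theta\in K$. Let $N\hat\omega(z)$ be the number of samples taken at $z$. The number of samples that start in state $s$ and the number that end in $s$ differ by at most $m$. The latter number minus $N\sum_z\hat\omega(z)P_\theta(s|z)$ is a sum of at most $N$ bounded martingale differences. Take $K$ so small that $|P_\theta-P_{\theta_0}|\le\alpha/2$ entrywise on $K$. By Chebyshev's inequality, with probability $1-\cO(1/N)$ there is $h\in H$ with
\begin{equation}
\label{e:starved}
hI_{\theta_0}(\hat\omega)h'<(1+\eta/2)\sigma^{-2}.
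\end{equation}

The actions are functions of earlier observations, so the log-likelihood is the sum of $\ell_\theta$ over the samples. Let $F$ be the envelope in \ref{a:reg} for a compact neighborhood of $K$. For $g$ in a bounded set, Taylor's theorem shows that the log-likelihood ratio of $\theta+\varepsilon g$ against $\theta$ is
\[
\varepsilon\Big(\sum\nabla\ell_\theta\Big)g'+\frac{\varepsilon^2}2\,g\Big(\sum\nabla^2\ell_\theta\Big)g'+\cO\Big(\varepsilon^3\sum F\Big).
\]
By \eqref{e:Bartlett}, both $\sum\nabla\ell_\theta$ and $\sum\nabla^2\ell_\theta+NI_\theta(\hat\omega)$ are sums of martingale differences, with second moments $\cO(N)$. Also $\E_\theta\sum F=\cO(N)$. So the log-likelihood ratio equals
\[
-\frac{N\varepsilon^2}2\big[gI_\theta(\hat\omega)g'+\mathrm{err}(g)\big],
\qquad
\E_\theta\sup_g|\mathrm{err}(g)|\le C\Big(\frac1{\varepsilon\sqrt N}+\frac1{\sqrt N}+\varepsilon\Big)=o(1).
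\]
If $K$ and $\rho$ are small enough, then \eqref{e:starved} implies $gI_\theta(\hat\omega)g'<(1+3\eta/4)\sigma^{-2}$ for every $g$ within $\rho$ of $h$ or $-h$. Markov's inequality now proves (ii).

For (i), note that $\theta^+-\theta^-$ is within $2\rho\varepsilon$ of $2\varepsilon h$. The Jacobian on the segment between $\theta^-$ and $\theta^+$ is uniformly close to $J_{\theta_0}$ when $K$ and $\varepsilon$ are small. Since $\|hJ_{\theta_0}\|=1$, claim (i) follows after shrinking $K$ and $\rho$ once more. \qed

\subsection{Lower Bound Results: Proof of Lemma~\ref{lem:twopoint}}
Say that $T$ \emph{misses} $\vartheta$ if $\|T-\psi(\vartheta)\|>(1-\eta)\varepsilon$. Put $f(\vartheta)=q(\vartheta)\Pr_\vartheta\{A,\ T\text{ misses }\vartheta\}$, which vanishes off $Q$. Fix $\theta\in Q$. For each ball $B=B_h^\pm(\theta)$, a change of measure gives
\[
\avg f_B=\E_\theta\Big[\mathbf 1_A\,\Big\langle q(\vartheta)\,\frac{d\Pr_\vartheta}{d\Pr_\theta}\,\mathbf 1\{T\text{ misses }\vartheta\}\Big\rangle_{\vartheta\in B}\Big].
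\]
On the event in Lemma~\ref{lem:hard}(ii), take the direction $h$ that it provides. By Lemma~\ref{lem:hard}(i), $T$ misses every point of at least one of the two balls $B_h^\pm(\theta)$. For that ball, the inner average is at least $\Lambda q_\varepsilon(\theta)$. Therefore
\[
\sum_{h\in H}\sum_\pm\avg f_{B_h^\pm(\theta)}\ge\Lambda\,q_\varepsilon(\theta)\,[\Pr_\theta(A)-o(1)]\ge\Lambda\,[q(\theta)q_\varepsilon(\theta)-o(1)].
\]
Integrate over $\theta\in Q$. By translation invariance, each of the $2|H|$ terms on the left integrates to at most $\int_Qf$. \qed

\subsection{Lower Bound Results: Proof of Lemma~\ref{lem:scale}}
Let $q^{(j)}$ be obtained by averaging $q$ over each dyadic subcube of $Q$ of side $2^{-j}\delta$, with $q^{(j)}=0$ off $Q$. These functions form a martingale on $Q$, so their increments are orthogonal and
\[
\sum_{t=0}^{M-1}\big\langle(q^{(2M(t+1))}-q^{(2Mt)})^2\big\rangle_Q\le1.
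\]
Choose $j=2Mt$ for which the summand is at most $1/M$. Put $l=j+M$ and $\varepsilon=2^{-l}\delta$.

Fix $h\in H$ and a sign, and let $\Gamma f(\theta)$ be the average of $f$ over $B_h^\pm(\theta)$. We compare $\Gamma q$ with $q^{(j)}$ in three steps.
\begin{enumerate}[leftmargin=*]
\item We have $|\Gamma q-\Gamma q^{(j+2M)}|\le C2^{-M}$ everywhere. Indeed, only the subcubes of side $2^{-M}\varepsilon$ that meet the boundary of the ball contribute to the difference.
\item The operator $\Gamma$ does not increase the norm of $L^1(\Real^p)$. So $\avg{|\Gamma q^{(j+2M)}-\Gamma q^{(j)}|}_Q\le M^{-1/2}$.
\item We have $\Gamma q^{(j)}(\theta)=q^{(j)}(\theta)$ unless $\theta$ is within $(|h|+\rho)\varepsilon$ of the boundary of its subcube of side $2^M\varepsilon$. Such points form a fraction at most $C2^{-M}$ of $Q$.
\end{enumerate}
Summing over the $2|H|$ balls gives $\avg{|q_\varepsilon-q^{(j)}|}_Q\le CM^{-1/2}$. Finally, $\avg{q\,q^{(j)}}_Q=\avg{(q^{(j)})^2}_Q\ge\avg q_Q^2$. \qed

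\subsection{Lower Bound Results: Proof of Lemma~\ref{lem:paths}}
Expand the log-likelihood of the first $mc_k$ samples around the true parameter $\theta\in Q_k$. This gives
\[
w_k\le C\delta_k\Big|\sum\nabla\ell_\theta\Big|+C\delta_k^2\sum F,
\qquad\text{so}\qquad
\E w_k\le C(\delta_k\sqrt{c_k}+\delta_k^2c_k)\to0.
\]
By Fatou's lemma, the set $\{k:w_k>1\}$ a.s.\ has lower density zero. On the event in the statement, the set $\{k:w_k\le1,\ f_k\ge1/k\}$ therefore has positive upper density. The sum of $1/k$ over such a set diverges.

Let $\bar E_k$ be the union of $E_k(\vartheta)$ over $\vartheta\in Q_{k+1}$. By continuity of $\psi$, a countable dense set of $\vartheta$ gives the same union, so $\bar E_k\in\cH_{k+1}$. Also $\bar E_k$ contains $E_k(\theta)$. Hence \eqref{e:flat} gives $\Pr(\bar E_k|\cH_k)\ge\me^{-w_k}f_k$, and so $\sum_k\Pr(\bar E_k|\cH_k)=\infty$ a.s.\ on the event in the statement.

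L\'evy's extension of the Borel--Cantelli lemma \cite[Section~12.15]{Wil} states that events $\bar E_k\in\cH_{k+1}$ occur infinitely often, a.s., wherever this series diverges. On $\bar E_k$, some $n$ in window $k$ satisfies
\[
\|x_n(i)-\psi(\theta)\|>\lambda\sqrt{2\ln k/n}-C\delta_{k+1}.
\]
Here $\delta_{k+1}\le n^{-1/2}$, and $\ln k\sim\LL(n)$ by \eqref{e:windows}. Thus $L_i\ge\lambda$. \qed

\subsection{Lower Bound Results: Proof of Lemma~\ref{lem:stale}}
Put $l_0=R(n_1)$ and $y_l=n_1\me^{(l-l_0+m)/\bar\kappa}$. For $l_0-m\le l\le l_0$, we have $r_l\le n_1\le y_l$. We show by induction that $r_l\le y_l$ also holds for every $l>l_0$ with $y_l\le n_2$.

Suppose it first fails at $l$, and put $n=\lfloor y_l\rfloor\in[n_1,n_2]$. Then $R(n)\le l-1$. For $j\ne i$ we have $1\le d_j<m$, so the induction hypothesis gives
\[
\nu_j(n)\le r_{l-d_j}\le y_{l-d_j}=y_l\,\me^{-d_j/\bar\kappa}.
\]
Also $\nu_i(n)\le y_l$. Hence $V(n)\le y_lS_i(\bar\kappa)\le(n+1)S_i(\bar\kappa)$, contrary to the assumption.

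The largest $l$ with $y_l\le n_2$ is $l_0-m+\lfloor\bar\kappa\ln(n_2/n_1)\rfloor$. We have shown that $R(n_2)$ is at least this number. \qed

\subsection{Upper Bound Results: Proof of Lemma~\ref{lem:tail}}
Write $\sS=\sS(\theta)$. The notation $\tO$ hides powers of $\ln n$ and constants that depend on $\theta$. Consider one agent and one epoch $l$ whose length $N=2^l$ lies in $[n^{1/4}/4,\,n]$. Abbreviate $\tth=\tth_l$, $\omega=\omega_l$, $I=I_{\tth}(\omega)$ and $J=J_{\tth}$.

\emph{Visit counts.} By \ref{a:pilot}, outside an event of probability $\cO(N^{-3/20})$,
\begin{equation}
\label{e:good1}
|\tth-\theta|\le N^{-3/10}.
\end{equation}
Suppose this holds. The transition probabilities under $\mu_l$ are at least $1/l$ times those under the uniform policy. So, in the model $\tth$, any state is reached from any other within $|\cS|$ steps with probability at least $cl^{-|\cS|}$. Expected hitting times are therefore $\tO(1)$, and so are the numbers $1/\omega(z)$ and the entries of $I^{-1}$. For the same reason, for each $z$ the Poisson equation has a solution $g:\cS\to\Real$ of size $\tO(1)$. That is, in the model $\tth$, the variable
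\[
\mathbf 1\{z_t=z\}-\omega(z)+g(s_{t+1})-g(s_t)
\]
has mean zero given the trajectory up to $s_t$. Under $\theta$, this conditional mean is $\tO(N^{-3/10})$. The Azuma--Hoeffding inequality and a union bound show that, outside a further event of probability $\cO(1/N)$, for all $\tau$ and $z$,
\begin{equation}
\label{e:good2}
\text{any $\tau$ consecutive steps of the main phase visit $z$ a total of }\tau\omega(z)+\tO(N^{7/10})\text{ times.}
\end{equation}
Let $G_n$ be the event that \eqref{e:good1} and \eqref{e:good2} hold for all agents and all epochs in the stated range. Then $\Pr_\theta(G_n^c)\le n^{-c}$ for large $n$.

\emph{Means and variances.} We work on $G_n$. Below, the mean and variance of $\xi_t$ are conditional on the past and on $z_t$. By \ref{a:reg}, the vector in \eqref{e:xi} has conditional fourth moment $\tO(1)$ in the main phase. Truncation at $t^{1/3}$ thus changes its mean by $\tO(1/t)$ and the variance of $\xi_tu'$ by $\tO(t^{-2/3})$. These changes are absorbed in the error terms below.

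By \eqref{e:Bartlett}, Taylor's theorem and the Lipschitz continuity of $I_\theta$,
\[
\E_\theta[\nabla\ell_{\tth}|z]=(\theta-\tth)I_{\tth}(z)+\cO(N^{-3/5}),
\qquad
\E_\theta[\nabla\ell_{\tth}'\nabla\ell_{\tth}|z]=I_{\tth}(z)+\cO(N^{-3/10}).
\]
By \eqref{e:good2}, the matrices $I_{\tth}(z_t)$ sum to $\tau I+\tO(N^{7/10})$ over $\tau$ consecutive steps of the main phase. Over these steps, the means of $\xi_t$ therefore sum to
\[
\tau\big[\psi(\tth)+(\theta-\tth)J\big]+\tO(N^{2/5})=\tau\psi(\theta)+\tO(N^{2/5}),
\]
and the variances of $\xi_tu'$ sum to at most $\tau\,uJ'I^{-1}Ju'+\tO(N^{7/10})$. Moreover,
\[
uJ'I^{-1}Ju'=\max_{h\ne0}\frac{(hJu')^2}{hIh'}\le v(\tth,\mu_l)\le\sS^2+\eta/4
\]
for large $n$. To see the last inequality, fix a positive policy $\mu$ with $v(\theta,\mu)<\sS^2+\eta/4$. It is admissible for large $l$, and $v(\cdot,\mu)$ is continuous.

Two kinds of steps remain. A pilot step $t>n^{1/4}$ uses the estimate of the previous epoch, which is also in the stated range. Such a step has zero variance and bias $\cO(N^{-3/10})$, so each pilot phase contributes a bias of $\cO(N^{9/20})$. The steps $t\le n^{1/4}$ satisfy $\|\xi_t\|\le n^{1/12}$. They contribute $\cO(n^{1/3})$ to the bias and $\cO(n^{5/12})$ to the variance.

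\emph{Concentration.} The agents' runs are independent. So $X_tu'$ is a martingale $D_t$, with increments bounded by $2n^{1/3}$ for $t\le n$, plus the sum of the biases above. For large $n$, on $G_n$, this sum is $\tO(n^{9/20})\le\sqrt n$ in absolute value for all $t\le n$. On the same event, the sum $\Sigma_n$ of the conditional variances of the first $n$ increments is at most $(\sS^2+\eta/2)n$.

Freedman's inequality \cite{Fre} states that a martingale started at zero, with increments bounded by $B$, satisfies
\[
\Pr\Big\{\max_{t\le n}|D_t|\ge x,\ \Sigma_n\le w\Big\}\le2\exp\Big(-\frac{x^2}{2(w+Bx)}\Big).
\]
Take $x=y\sqrt n$ and $w=(\sS^2+\eta/2)n$. Since $y\le(\ln n)^{1/4}$, we have $Bx=o(n)$, and $n^{-c}$ is eventually smaller than $\exp(-y^2/(2(\sS^2+\eta)))$. This proves \eqref{e:tail}.

For \eqref{e:LIL}, let $\eta<1$, and choose finitely many $u$ of dual norm at most one such that $\max_u|xu'|\ge(1-\eta)\|x\|$ for all $x$. Apply \eqref{e:tail} at $n_k=\lceil(1+\eta)^k\rceil$ with $y^2=2(1+\eta)(\sS^2+\eta)\LL(n_k)$. The resulting probabilities are $\cO(k^{-1-\eta})$. By the Borel--Cantelli lemma, the left side of \eqref{e:LIL} is a.s.\ at most $(1+\eta)(1-\eta)^{-1}\sqrt{\sS^2+\eta}$. Let $\eta\to0$. \qed

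\end{document}
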